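\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{Tm}{Theorem}[section]
\newtheorem{La}[Tm]{Lemma}
\newtheorem{Pn}[Tm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\bH}{{\mathbf H}_2}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\D}{{\mathbb D}}

\begin{document}
\title[A short proof of the BIBO criterion]{Linear stochastic systems: A short proof of the BIBO criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the criterion of Alpay and Levanony for BIBO stability of Wick convolution systems, with impulse response in the Kondratiev Hilbert space $\cH_l$ and signals in $\cH_k$, $k>l+1$. One exchange of suprema gives the criterion with its exact constant, and one use of the parallelogram law gives unconditional convergence of the output. The original statement asserts absolute convergence; we show by an example that this is false. The proof carries over to continuous time, for continuous impulse responses and inputs. We also treat dissipative systems, without the Bochner--Chandrasekharan theorem, and $\ell_1$-$\ell_2$ and ${\mathbf L}_2$-${\mathbf L}_\infty$ stability.
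\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The purpose of this paper is to derive the stability theorems for linear systems with a random impulse response from elementary Hilbert space geometry. We first recall their origin. A sequence $(h_n)$ of complex numbers defines the time-invariant system $y_n=\sum_m h_mu_{n-m}$, for which bounded input bounded output (BIBO) stability is settled by a classical result; see \cite[p. 177]{Kailath}.

\begin{Tm}\label{classical}
Let $M>0$. The output exists and satisfies $\sup_n|y_n|\le M\sup_n|u_n|$ for every bounded input if and only if $\sum_n|h_n|\le M$.
\end{Tm}

Alpay and Levanony \cite{AL} took the $h_n$ and the $u_n$ in Hilbert spaces $\cH_l$ and $\cH_k$ of stochastic distributions, with $k>l+1$, and used the Wick product $\lozenge$ to define
\begin{equation}\label{system}
y_n=\sum_{m\in\Z}h_m\lozenge u_{n-m},\qquad n\in\Z.
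\end{equation}
Their main theorem \cite[Theorem 3.2]{AL} identifies the condition for BIBO stability with constant $M$. With $T_hu=h\lozenge u$, it reads
\begin{equation}\label{criterion}
\sum_{m\in\Z}\|T_{h_m}^*v\|_k\le M\quad\text{for all $v\in\cH_k$ with $\|v\|_k=1$.}
\end{equation}
They also gave a continuous time version, and studied three other notions of stability.

The proof in \cite{AL}, which is followed in \cite[Theorem 8.1]{AM} for multi-scale systems, quotes V\r{a}ge's inequality and a summability result of Zhang. It obtains necessity from an extremal input and sufficiency from a separate chain of estimates, and in its last step it assumes that \eqref{system} converges. Convergence can be supplied by the Orlicz--Pettis theorem or by the Bessaga--Pe{\l}czy\'nski theorem \cite{BP}.

Our proof quotes none of these results. It rests on one number, the supremum $R$ of the norms of the outputs produced by finitely supported inputs bounded by $1$. An exchange of suprema shows that \eqref{criterion} means $R\le M$. An output which nearly attains $R$ then leaves no room, by the parallelogram law, for a large tail. The duality is the one used in \cite{AL}; the saving is that it is used once, and that the same number $R$ also yields convergence.

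One word of the original statement has to be changed. It is asserted in \cite[Theorem 3.2]{AL} that under \eqref{criterion} the series \eqref{system} converge {\sl absolutely} in $\cH_k$. In the usual sense of summable norms this is false. We prove the theorem with the same hypotheses and the same constant, and with {\sl unconditional} convergence in norm. Proposition \ref{absolute} gives the counterexample and the exact condition for absolute convergence.

The ingredients have a history. The number $R$ is the group norm, or semivariation, of a sequence of operators; see \cite{Robinson}, \cite{Maddox}. The use of signs and of the parallelogram law to study unconditional convergence goes back to Orlicz \cite{Orlicz}. That a finite semivariation has small tails is known for every range space without a copy of $c_0$; see \cite{Dobrakov}. For system nodes on Banach spaces, duality for BIBO stability is studied in \cite{SW} and the reduction to scalar outputs in \cite[Section 5]{AW}. A stable system on $C[0,1]$ whose impulse response is not integrable in norm appears in \cite[Example 2.2]{AW}; our example has to be built from Wick multiplications.

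The paper is organized as follows. Section 2 contains the definitions and a direct proof of V\r{a}ge's inequality. The main theorem is proved in Section 3. The remaining sections, which are not needed for it, deal with the companion stability theorems of \cite{AL}: Sections 4 and 5 with discrete time, and Sections 6 to 8 with continuous time. In Sections 5 and 7 a cyclic vector replaces the operator-valued analytic functions and the Bochner--Chandrasekharan theorem used in \cite[Sections 5, 6 and 8]{AL}. All references to \cite{AL} are to its arXiv version.

\section{The white noise setting}

We need only the description of the spaces by coefficients; see \cite{HOUZ} for the probabilistic background. Let $\ell$ be the set of finitely supported sequences $\alpha=(\alpha_1,\alpha_2,\ldots)$ of nonnegative integers, let $(H_\alpha)_{\alpha\in\ell}$ be the Hermite basis of the white noise space, and put $(2\N)^\alpha=\prod_j(2j)^{\alpha_j}$. For $k\in\N=\{1,2,\ldots\}$, the Hilbert space $\cH_k$ consists of the formal series $f=\sum_\alpha c_\alpha H_\alpha$ with complex coefficients such that
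\[
\|f\|_k^2=\sum_{\alpha\in\ell}|c_\alpha|^2(2\N)^{-k\alpha}<\infty.
\]
The Wick product of formal series is given by $H_\alpha\lozenge H_\beta=H_{\alpha+\beta}$. Since the weight is multiplicative,
\begin{equation}\label{shift}
\|H_\alpha\lozenge u\|_k=(2\N)^{-k\alpha/2}\|u\|_k,\qquad u\in\cH_k.
\end{equation}
Operator norms and adjoints of the maps $T_h:u\mapsto h\lozenge u$ are taken in $\cH_k$.

\begin{La}[V\r{a}ge's inequality]\label{vage}
Let $k>l+1$. There is a constant $C$ such that $\|T_h\|\le C\|h\|_l$ for all $h\in\cH_l$.
\end{La}

{\bf Proof:} Let $h=\sum_\alpha c_\alpha H_\alpha$. By \eqref{shift}, the triangle inequality and the Cauchy--Schwarz inequality,
$\|T_h\|\le\sum_\alpha|c_\alpha|(2\N)^{-k\alpha/2}\le C\|h\|_l$, where
\[
C^2=\sum_{\alpha\in\ell}(2\N)^{(l-k)\alpha}=\prod_{j=1}^\infty\frac{1}{1-(2j)^{l-k}}.
\]
The product is finite because $\sum_j(2j)^{l-k}<\infty$.\qed\\

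This is the usual proof of Young's convolution inequality, and it avoids the expansion of $\|h\lozenge u\|_k^2$ into a triple sum made in \cite[Theorem 3.3]{AS} after \cite[p. 118]{HOUZ}. The product formula is that of \cite[Proposition 2.2]{AS}.

\section{BIBO stability: The discrete time case}

An input $(u_n)_{n\in\Z}$ is {\sl bounded} if $\sup_n\|u_n\|_k<\infty$. A series converges {\sl unconditionally} if its finite subsums converge in norm as the index set increases. By the Cauchy criterion, this holds when for each $\epsilon>0$ there is a finite set $F$ such that all finite subsums with indices outside $F$ have norm less than $\epsilon$.

\begin{Tm}\label{main}
Let $k>l+1$, let $(h_n)_{n\in\Z}$ be a sequence in $\cH_l$, and let $M>0$. The following are equivalent:\\
$(a)$ For every bounded input, the series \eqref{system} converge unconditionally in $\cH_k$ and
\begin{equation}\label{bibo}
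\sup_{n\in\Z}\|y_n\|_k\le M\sup_{n\in\Z}\|u_n\|_k.
\end{equation}
$(b)$ For every unit vector $v\in\cH_k$ we have $\sum_{m\in\Z}\|T_{h_m}^*v\|_k\le M$.
\end{Tm}

For nonrandom $h_m$ the sum in $(b)$ equals $\sum_m|h_m|$, which is the quantity in Theorem \ref{classical}.\\

{\bf Proof of Theorem \ref{main}:} The operators $T_{h_m}$ are bounded by Lemma \ref{vage}. Call {\sl finite output} any vector
\[
\sum_{m\in F}T_{h_m}x_m,\qquad F\subset\Z\ \text{finite},\quad\|x_m\|_k\le1,
\]
and let $R\in[0,\infty]$ be the supremum of the norms of the finite outputs.\\

STEP 1: {\sl $(b)$ is equivalent to $R\le M$, and follows from $(a)$.}\\

Writing the norm as a supremum over unit vectors and exchanging the suprema, we get
\[
R=\sup_{\|v\|_k=1}\ \sup_{F,\,(x_m)}\ \sum_{m\in F}{\rm Re}\,\langle x_m,T_{h_m}^*v\rangle_k
=\sup_{\|v\|_k=1}\ \sum_{m\in\Z}\|T_{h_m}^*v\|_k.
\]
A finite output is the value $y_0$ for the input with $u_{-m}=x_m$ for $m\in F$ and all other entries zero. Hence $(a)$ gives $R\le M$.\\

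STEP 2: {\sl If $R\le M$, then $(a)$ holds.}\\

Given $\epsilon>0$, choose a finite output $a$, with index set $F$, such that $\|a\|_k^2>R^2-\epsilon^2$. If $b$ is a finite output with index set disjoint from $F$, then $a+b$ and $a-b$ are finite outputs, and so
\begin{equation}\label{parallelogram}
\|b\|_k^2=\frac{\|a+b\|_k^2+\|a-b\|_k^2}{2}-\|a\|_k^2\le R^2-\|a\|_k^2<\epsilon^2.
\end{equation}
By homogeneity we may take $\sup_n\|u_n\|_k\le1$. All finite subsums of \eqref{system} are then finite outputs. Thus \eqref{parallelogram} is the Cauchy criterion, and $\|y_n\|_k\le R\le M$.\qed\\

The set $F$ depends neither on $n$ nor on the input, so the convergence is uniform in $n$ and over all inputs bounded by $1$. Note also that STEP 1 uses \eqref{bibo} only for finitely supported inputs. Therefore $(b)$ is necessary whatever meaning is given to the infinite sums, and in particular under the hypothesis of absolute convergence made in \cite{AL}.

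Under $(b)$, each scalar series $\sum_m\langle h_m\lozenge u_{n-m},v\rangle_k$ converges absolutely, its terms being at most $\|u_{n-m}\|_k\|T_{h_m}^*v\|_k$ in modulus. Absolute convergence in norm is a strictly stronger property.

\begin{Pn}\label{absolute}
Let $k>l+1$.\\
$(1)$ For a sequence $(h_n)$ in $\cH_l$, the series \eqref{system} converge absolutely in $\cH_k$ for all bounded inputs if and only if $\sum_m\|T_{h_m}\|<\infty$.\\
$(2)$ There is a sequence $(h_n)$ in $\cH_l$, vanishing for $n<0$, which satisfies \eqref{criterion} with $M=1$ and for which $\sum_m\|T_{h_m}\|=\infty$.
\end{Pn}

{\bf Proof:} In $(1)$ sufficiency is clear. For necessity, take $n=0$ and unit vectors $u_{-m}$ with $\|T_{h_m}u_{-m}\|_k\ge\|T_{h_m}\|/2$.

For $(2)$, let $e_r=2^{kr/2}H_{(r,0,0,\ldots)}$, $r\ge0$. These vectors are orthonormal in $\cH_k$, they satisfy $e_r\lozenge e_s=e_{r+s}$, and $\|T_{e_r}\|=1$ by \eqref{shift}. Put
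\[
g_{N,j}=\sum_{r=0}^{N-1}\exp(2\pi ijr/N)\,e_r\in\cH_l,\qquad 0\le j<N.
\]
For a unit vector $v$, the Cauchy--Schwarz inequality and the orthogonality of the characters of $\Z/N\Z$ give
\[
\Big(\sum_{j=0}^{N-1}\|T_{g_{N,j}}^*v\|_k\Big)^2
\le N\sum_{j=0}^{N-1}\|T_{g_{N,j}}^*v\|_k^2
=N^2\sum_{r=0}^{N-1}\|T_{e_r}^*v\|_k^2\le N^3.
\]
For $0\le s<N$, the coefficient of $e_s$ in $g_{N,j}\lozenge g_{N,j}$ has modulus $s+1$. Since $\|g_{N,j}\|_k^2=N$,
\[
\|T_{g_{N,j}}\|^2\ge\frac{1^2+2^2+\cdots+N^2}{N}\ge\frac{N^2}{3}.
\]
Let $h_0,h_1,\ldots$ list the elements $N^{-2}g_{N,j}$ with $N=4^p$, $p\ge1$, and $0\le j<N$. The $p$-th block contributes at most $N^{-1/2}=2^{-p}$ to the sum in \eqref{criterion}, and at least $1/\sqrt3$ to $\sum_m\|T_{h_m}\|$.\qed

\section{$\ell_1$-$\ell_2$ stability}

In this section the impulse response and the input vanish at negative times, so that the sums \eqref{system} are finite.

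\begin{Tm}
Let $k>l+1$, let $(h_n)_{n\ge0}$ be a sequence in $\cH_l$, and let $M>0$. Then
$(\sum_n\|y_n\|_k^2)^{1/2}\le M\sum_n\|u_n\|_k$
for all inputs if and only if $\sum_n\|T_{h_n}v\|_k^2\le M^2$ for all unit vectors $v\in\cH_k$. Such an $M$ exists when $\sum_n\|h_n\|_l^2<\infty$.
\end{Tm}

{\bf Proof:} The input $(v,0,0,\ldots)$ has output $(T_{h_n}v)_n$, which gives necessity. A general output is the sum over $m$ of the sequences $(T_{h_{n-m}}u_m)_n$. These have $\ell_2$ norm at most $M\|u_m\|_k$, which gives sufficiency. The last claim follows from Lemma \ref{vage}.\qed\\

The last claim is the sufficiency part of \cite[Theorem 4.1]{AL}, where the hypothesis is printed as $l>k+1$ but used as $k>l+1$. The converse asserted there does not hold: for $h_n=2^{ln/2}H_{(n,0,0,\ldots)}$ we have $\|h_n\|_l=1$, while the norms $\|T_{h_n}\|=2^{(l-k)n/2}$ are square summable.

\section{Dissipative systems: The discrete time case}

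The Hermite transform $H_\alpha\mapsto z^\alpha$ identifies $\cH_k$ with the Hilbert space $\cH(K_k)$ whose reproducing kernel is
\[
K_k(z,w)=\sum_{\alpha\in\ell}z^\alpha(w^*)^\alpha(2\N)^{k\alpha}
\]
on ${\mathbb K}_k=\{z\in\C^\N:K_k(z,z)<\infty\}$. The monomials form an orthogonal basis. We write $M_\varphi$ for multiplication by a function $\varphi$. By \eqref{shift}, $M_{z_j}$ is bounded on $\cH(K_k)$, with norm $(2j)^{-k/2}$. The next result is \cite[Theorem 5.1]{AL}; in it, $\bH(\D)$ is the Hardy space of the unit disk.

\begin{Tm}\label{disk}
Let $k\in\N$. A linear operator $T$ on $\bH(\D)\otimes\cH(K_k)$ is a contraction commuting with $M_\zeta$ and with all the $M_{z_j}$ if and only if $T=M_{\mathscr S}$ for a function $\mathscr S$ such that the kernel
\[
\big(1-{\mathscr S}(\zeta,z){\mathscr S}(\nu,w)^*\big)\frac{K_k(z,w)}{1-\zeta\nu^*}
\]
is positive in $\D\times{\mathbb K}_k$.
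\end{Tm}

We use a classical argument on commutants (compare \cite{ShW}), together with the standard kernel test for multipliers. We state it in a form which also covers continuous time.

\begin{La}\label{cyclic}
Let $\cH$ be a Hilbert space of functions with reproducing kernel $K$, and let $\mathcal A$ be an algebra of functions $p$ for which $M_p$ is bounded on $\cH$. Assume that $e\in\cH$ has no zeros and that ${\mathcal A}e$ is dense. A linear operator $T$ on $\cH$ is a contraction commuting with all $M_p$, $p\in\mathcal A$, if and only if $T=M_{\mathscr S}$ with $(1-{\mathscr S}(x){\mathscr S}(y)^*)K(x,y)$ positive.
\end{La}

{\bf Proof:} Given such a contraction, put ${\mathscr S}=(Te)/e$. Then $T(pe)=p\,Te={\mathscr S}pe$ for $p\in\mathcal A$. Since norm convergence implies pointwise convergence, $Tf={\mathscr S}f$ for all $f\in\cH$. With $K_y=K(\cdot,y)$ we get $T^*K_y={\mathscr S}(y)^*K_y$. The kernel in question is thus $\langle(I-TT^*)K_y,K_x\rangle$, which is positive.

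Conversely, positivity says that $K_y\mapsto{\mathscr S}(y)^*K_y$ extends linearly to a contraction. Its adjoint is $M_{\mathscr S}$, which commutes with every $M_p$.\qed\\

{\bf Proof of Theorem \ref{disk}:} Take $e=1$, and for $\mathcal A$ the polynomials in $\zeta,z_1,z_2,\ldots$\qed

\section{BIBO stability: The continuous time case}

Let $k>l+1$ and let $h:\R\to\cH_l$ be continuous. By Lemma \ref{vage}, $s\mapsto T_{h(s)}$ is continuous in operator norm. For a continuous input $u:\R\to\cH_k$ we set
\begin{equation}\label{csystem}
y(t)=\int_\R h(s)\lozenge u(t-s)\,ds,\qquad t\in\R.
\end{equation}
The integrand is continuous. We say that the integral {\sl exists} if the Riemann integrals over compact intervals converge in norm as the interval increases to $\R$. The following is the theorem of \cite[Section 7]{AL}.

\begin{Tm}\label{cmain}
Let $k>l+1$, let $h:\R\to\cH_l$ be continuous, and let $M>0$. The following are equivalent:\\
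$(a)$ For every bounded continuous input, the integrals \eqref{csystem} exist and $\sup_t\|y(t)\|_k\le M\sup_t\|u(t)\|_k$.\\
$(b)$ For every unit vector $v\in\cH_k$ we have $\int_\R\|T_{h(s)}^*v\|_k\,ds\le M$.
\end{Tm}

{\bf Proof:} A finite output is now a vector $\int_\R T_{h(s)}x(s)\,ds$, where $x$ is piecewise continuous with compact support and $\|x(s)\|_k\le1$. Let $R$ be the supremum of their norms. We claim that
\[
R=\sup_{\|v\|_k=1}\int_\R\|T_{h(s)}^*v\|_k\,ds,
\]
and that continuous $x$ give the same supremum. The inequality $\le$ follows by pairing with $v$. For the reverse inequality, fix a unit vector $v$ and let $f(s)=T_{h(s)}^*v$. Take $\delta>0$ and a continuous $\varphi:\R\to[0,1]$ with compact support, equal to $1$ on $[-N,N]$. Then $x=\varphi f/(\|f\|_k+\delta)$ is continuous, and
\[
\Big\langle\int_\R T_{h(s)}x(s)\,ds,v\Big\rangle_k
=\int_\R\frac{\varphi\|f\|_k^2}{\|f\|_k+\delta}\,ds
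\ge\int_{-N}^N\|f\|_k\,ds-2N\delta.
\]
Letting $\delta\to0$ and then $N\to\infty$ proves the claim. Hence $(b)$ means $R\le M$, and this follows from $(a)$ applied at $t=0$ to the inputs $u(s)=x(-s)$ with $x$ continuous.

Assume $R\le M$ and $\sup_t\|u(t)\|_k\le1$. Choose a finite output $a$ with $\|a\|_k^2>R^2-\epsilon^2$, coming from a function supported in $[-N,N]$. Let $b$ be the part of \eqref{csystem} over a compact interval disjoint from $[-N,N]$. Then $a\pm b$ are finite outputs, and \eqref{parallelogram} gives $\|b\|_k<\epsilon$. So $y(t)$ exists. Being a limit of finite outputs, it has norm at most $M$.\qed

\section{Dissipative systems: The continuous time case}

The Hardy space $\bH(\C_+)$ of the upper half-plane consists of the transforms $\int_0^\infty\exp(i\lambda s)f(s)\,ds$ of the functions $f\in{\mathbf L}_2(0,\infty)$, with the norm of $f$. Its reproducing kernel is $1/(-i(\lambda-\nu^*))$. For $t\ge0$, multiplication by $\chi_t(\lambda)=\exp(it\lambda)$ delays $f$ by $t$, and is an isometry. We obtain \cite[Theorem 8.1]{AL} together with its converse.

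\begin{Tm}
Let $k\in\N$. A linear operator $T$ on $\bH(\C_+)\otimes\cH(K_k)$ is a contraction commuting with all the $M_{\chi_t}$, $t\ge0$, and all the $M_{z_j}$ if and only if $T=M_{\mathscr S}$ for a function $\mathscr S$ such that the kernel
\[
\big(1-{\mathscr S}(\lambda,z){\mathscr S}(\nu,w)^*\big)\frac{K_k(z,w)}{-i(\lambda-\nu^*)}
\]
is positive in $\C_+\times{\mathbb K}_k$.
\end{Tm}

{\bf Proof:} Let $e(\lambda)=1/(1-i\lambda)$, the transform of $\exp(-s)$. If the transform of $f$ is orthogonal to every $\chi_te$, then $\int_t^\infty f(s)\exp(-s)\,ds=0$ for all $t\ge0$, and so $f=0$. Hence the functions $\chi_tz^\alpha e$ span a dense subspace of the tensor product. Apply Lemma \ref{cyclic}, with $\mathcal A$ the span of the $\chi_tz^\alpha$.\qed

\section{${\mathbf L}_2$-${\mathbf L}_\infty$ stability}

We conclude with the theorem of \cite[Section 9]{AL}.

\begin{Tm}
Let $k>l+1$, let $h:\R\to\cH_l$ be continuous, and let $M>0$. The integrals \eqref{csystem} exist and satisfy
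\[
\sup_{t\in\R}\|y(t)\|_k\le M\Big(\int_\R\|u(s)\|_k^2\,ds\Big)^{1/2}
\]
for all continuous square integrable inputs if and only if $\int_\R\|T_{h(s)}^*v\|_k^2\,ds\le M^2$ for all unit vectors $v\in\cH_k$.
\end{Tm}

{\bf Proof:} Assume the second condition. Pairing with unit vectors and using the Cauchy--Schwarz inequality, we get for every compact interval $J$
\[
\Big\|\int_JT_{h(s)}u(t-s)\,ds\Big\|_k\le M\Big(\int_J\|u(t-s)\|_k^2\,ds\Big)^{1/2}.
\]
This gives both the Cauchy criterion and the bound. Conversely, take $f$ and $\varphi$ as in the proof of Theorem \ref{cmain}, and $u(-s)=\varphi(s)f(s)$. Since $\varphi^2\le\varphi$, the finite number $Q=\int_\R\varphi\|f\|_k^2\,ds=\langle y(0),v\rangle_k$ satisfies $Q\le MQ^{1/2}$. Thus $\int_{-N}^N\|f\|_k^2\,ds\le M^2$ for every $N$.\qed

\begin{thebibliography}{99}

\bibitem{AL} D. Alpay and D. Levanony. Linear stochastic systems: a white noise approach. {\em Acta Appl. Math.}, 110:545--572, 2010. arXiv:0811.4321.

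\bibitem{AM} D. Alpay and M. Mboup. Discrete-time multi-scale systems. arXiv:0910.0234, 2009.

\bibitem{AS} D. Alpay and G. Salomon. New topological $\C$-algebras with applications in linear systems theory. arXiv:1106.5746, 2011.

\bibitem{AW} S. Arora and A. A. Wierzba. BIBO stability in infinite dimensions: extensions and limitations of finite-dimensional theory. arXiv:2610.27138, 2026.

\bibitem{BP} C. Bessaga and A. Pe{\l}czy\'nski. On bases and unconditional convergence of series in Banach spaces. {\em Studia Math.}, 17:151--164, 1958.

\bibitem{Dobrakov} I. Dobrakov. On integration in Banach spaces, I. {\em Czechoslovak Math. J.}, 20:511--536, 1970.

\bibitem{HOUZ} H. Holden, B. {\O}ksendal, J. Ub{\o}e, and T. Zhang. {\em Stochastic partial differential equations}. Birkh\"auser, Boston, 1996.

\bibitem{Kailath} T. Kailath. {\em Linear systems}. Prentice-Hall, Englewood Cliffs, 1980.

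\bibitem{Maddox} I. J. Maddox. {\em Infinite matrices of operators}. Lecture Notes in Mathematics 786. Springer, Berlin, 1980.

\bibitem{Orlicz} W. Orlicz. \"Uber unbedingte Konvergenz in Funktionenr\"aumen, I and II. {\em Studia Math.}, 4:33--37 and 41--47, 1933.

\bibitem{Robinson} A. Robinson. On functional transformations and summability. {\em Proc. London Math. Soc. (2)}, 52:132--160, 1950.

\bibitem{SW} F. L. Schwenninger and A. A. Wierzba. A dual notion to BIBO stability. arXiv:2408.06313, 2024.

\bibitem{ShW} A. L. Shields and L. J. Wallen. The commutants of certain Hilbert space operators. {\em Indiana Univ. Math. J.}, 20:777--788, 1971.

\end{thebibliography}
\end{document}
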